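\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Equilibrium Selection in the Evolutionary Game for Blockchain Networks with Shards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several sharded blockchains compete for the same processors, some of them may end up with none. Ni, Wang, Kim, Wang and Niyato modeled this competition by replicator dynamics in which the payoff of each blockchain depends only on its own share of the processors and strictly decreases with it. They showed that an explicit threshold test singles out the only equilibrium that can be asymptotically stable. In this paper, we give a short proof of their theorem under their assumptions. It rests on one comparison: if every blockchain in use pays the top payoff, then the terms of the test for a given blockchain lie below the actual shares when that blockchain is in use, and are at least those shares when it is not. The same comparison yields their existence criterion for equilibria. The proof uses no Jacobian, potential or Lyapunov function, and it never solves for the equilibrium payoff. As a separate complement, a classical argument shows that the selected equilibrium is indeed asymptotically stable in the simplex.
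\end{abstract}
\begin{IEEEkeywords}
Permissionless blockchains, sharding, replicator dynamics, asymptotic stability
\end{IEEEkeywords}

\section{Introduction}
Sharding protocols such as ELASTICO~\cite{luu} raise the throughput of a permissionless blockchain by letting committees of processors validate transactions in parallel. The throughput then depends on how many processors the blockchain attracts. Since processors share the fees and are free to leave, it is natural to ask which of several competing blockchains stay in operation.

Ni et al.~\cite{ni} studied this question as an evolutionary game. Their main result~\cite[Theorem~4]{ni} states that an asymptotically stable equilibrium must use exactly the $w^*$ blockchains with the largest fee income, where $w^*$ is given by a threshold test. Their proof classifies the equilibria, extracts eigenvalues from the Jacobian matrix, and then eliminates two families of equilibria by separate arguments.

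Games of this form are also known from traffic assignment~\cite{wardrop,beckmann} and habitat selection~\cite{fretwell}, and the literature offers other routes to the theorem. The closest work is that of Hofbauer, Schuster and Sigmund on replicator equations whose growth rates decrease with their own frequencies~\cite{hss81,hsbook}. In that approach, one adds up the inverse payoff functions, solves for the payoff level at which the sum is one (``water-filling''), and proves convergence to the resulting state with a Lyapunov function. Convergence results for general congestion games use a potential or a relative entropy~\cite{sandholm,fischer,mm}. If the aim is only to exclude the other equilibria, the Lyapunov function can be replaced by the folk theorem that stable states are Nash equilibria~\cite{hs03}. One then proves that the Nash equilibrium is unique, constructs it by water-filling, and matches its support with the test.

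In this paper, we keep the folk-theorem step, which we prove in a few lines, and replace the remaining steps by a direct comparison (Lemma~\ref{lem:compare}). It reads the outcome of the test off any Nash state. Thus, the set of blockchains in use at a stable state is found without constructing or comparing equilibria, and without studying the inverse payoffs as functions. The same lemma gives the existence criterion~\cite[Theorem~2]{ni}, so one argument serves both theorems. Our contribution is this shorter proof, while the theorems themselves are due to the authors cited. None of the cited results is assumed in our proofs.

\section{Preliminaries of Sharded Blockchains}
We recall the quantities used in~\cite{ni}. In each epoch of ELASTICO, the processors solve proof-of-work puzzles to enter committees of a fixed size $c$, and the committees then agree on their transactions. In a network of $n$ processors, each one solves $f(n)$ puzzles on average, where $f$ is continuously differentiable and increasing with $f(0)=0$. A puzzle takes time $T$ and costs $\varsigma$, and the agreement takes time $g(c)>0$. Hence, an epoch lasts $Tf(n)+g(c)$ and costs each processor $\varsigma f(n)$. Transactions arrive at rate $\mu$ and pay a fee $r$ each. This income is split into $n+\tilde\tau$ equal shares, of which $\tilde\tau>0$ go to the operators.

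\section{System Model and Problem Formulation}
\subsection{Payoff Functions}
Let $N$ identical processors choose among $M$ blockchains, and write $[w]=\{1,\dots,w\}$. A \textit{state} is a vector of population shares in
\[
\mathcal X=\Big\{\bm x\in\mathbb R_+^M:\ \sum\nolimits_i x_i=1\Big\}.
\]
Put $\alpha_i=\mu_ir_i/N$, $\tau=\tilde\tau/N$ and $h(s)=\varsigma f(Ns)/(Tf(Ns)+g(c))$. A processor in blockchain $i$ earns $u_i(x_i)$ per unit time, where
\begin{equation}\label{eq:payoff}
u_i(s)=\frac{\alpha_i}{s+\tau}-h(s),\qquad 0\le s\le1.
\end{equation}
Throughout the paper, we assume only that $\alpha_1\ge\dots\ge\alpha_M>0$, that $\tau>0$, and that $h$ is continuously differentiable and nondecreasing with $h(0)=0$. Each $u_i$ is therefore continuous and strictly decreasing. The payoffs of the empty blockchains,
\[
a_i=u_i(0)=\alpha_i/\tau,
\]
satisfy $a_1\ge\dots\ge a_M$.

\subsection{Dynamical System Formulation}
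The state follows the replicator equations
\begin{equation}\label{eq:ode}
\dot x_i=x_i\big(u_i(x_i)-\bar u(\bm x)\big),\qquad
\bar u(\bm x)=\sum_{j=1}^M x_ju_j(x_j).
\end{equation}
Blockchain $i$ is \textit{working} at $\bm x$ if $x_i>0$, and these indices form the \textit{working set}. A state is an \textit{equilibrium} if the right-hand side of the differential equation vanishes for all $i$, that is, if all working blockchains pay the same.

A state is a \textit{Nash state} if every working blockchain pays the top payoff $\max_i u_i(x_i)$. Since $\bar u(\bm x)$ is a weighted average of the working payoffs, this is equivalent to $u_i(x_i)\le\bar u(\bm x)$ for all $i$. Every Nash state is an equilibrium.

An equilibrium $\bm x$ is \textit{asymptotically stable} if, for every neighborhood $U$ of $\bm x$ in $\mathcal X$, all solutions that start in $\mathcal X$ close enough to $\bm x$ remain in $U$ for $t\ge0$ and converge to $\bm x$.

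\section{Analysis of the Game}
\subsection{Uniqueness of Solutions}
We first record the standard fact that the dynamics are well defined.

\begin{theorem}\label{thm:ode}
Each initial state in $\mathcal X$ determines a unique solution of \eqref{eq:ode}. It exists for all time, stays in $\mathcal X$, and keeps its working set.
\end{theorem}
\begin{proof}
The vector field extends to a $C^1$ field near $\mathcal X$, so the Picard--Lindel\"of theorem gives a unique local solution. Along it, each $x_i$ and the quantity $1-\sum_i x_i$ satisfy equations of the form $\dot z=\gamma(t)z$. They therefore keep their signs, including the sign zero. Thus, the solution stays in the compact set $\mathcal X$ and is global.
\end{proof}

\subsection{Existence of Equilibria}
We now state the test of~\cite{ni}. Let $K_{jw}$ be the share at which blockchain $j$ pays as much as the empty blockchain $w$:
\begin{equation}\label{eq:K}
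u_j(K_{jw})=a_w,\qquad 0\le K_{jw}\le1.
\end{equation}
This is the number $K(\alpha_j,\alpha_w/\tau)$ of~\cite{ni}. We call a nonempty set $\mathcal W\subseteq[M]$, with smallest element $\ell$ and largest element $w$, \textit{admissible} if
\begin{equation}\label{eq:test}
u_\ell(1)<a_w\quad\text{and}\quad\sum_{j\in\mathcal W,\ j<w}K_{jw}<1.
\end{equation}
The sum is read only when the first inequality holds. Its terms are then defined, because $u_j(1)\le u_\ell(1)<a_w\le u_j(0)$ for $j\in\mathcal W$. Since $\{1\}$ is admissible, we can set
\[
w^*=\max\{w\in[M]:\ [w]\text{ is admissible}\}.
\]
The following comparison is the core of the paper.

\begin{lemma}\label{lem:compare}
At a Nash state $\bm x$, we have $x_w>0$ if and only if $[w]$ is admissible. The working set of $\bm x$ is $[w^*]$.
\end{lemma}
\begin{proof}
If $x_w>0$, then for every $j$,
\[
u_j(x_j)\le u_w(x_w)<a_w.
\]
Hence $u_1(1)\le u_1(x_1)<a_w$, and $K_{jw}<x_j$ for all $j<w$ by \eqref{eq:K}. Thus $\sum_{j<w}K_{jw}\le1-x_w<1$, and $[w]$ is admissible.

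If $x_w=0$, then for every working $j$,
\[
a_w\le u_j(x_j)<a_j,
\]
so $j<w$. If $u_1(1)<a_w$, then \eqref{eq:K} gives $K_{jw}\ge x_j$ for all these $j$, and so $\sum_{j<w}K_{jw}\ge1$. Thus $[w]$ is not admissible.

The largest working index is therefore $w^*$, and the first case gives $x_j>K_{jw^*}\ge0$ for all $j<w^*$.
\end{proof}

To obtain equilibria, we use a familiar load-balancing argument.

\begin{lemma}\label{lem:exists}
A Nash state exists.
\end{lemma}
\begin{proof}
Let $\bm x$ minimize the continuous function $\max_i u_i(x_i)$ on the compact set $\mathcal X$. Suppose that a working blockchain $j$ pays less than this maximum. Move a small share from $j$ to each of the other blockchains. Their payoffs all fall, while that of $j$ stays below the old maximum. This contradicts minimality.
\end{proof}

\begin{theorem}[{Theorem 2 of \cite{ni}}]\label{thm:exist}
If $\mathcal W$ is admissible, exactly one equilibrium has working set $\mathcal W$. Otherwise, none does.
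\end{theorem}
\begin{proof}
Deleting the blockchains outside $\mathcal W$ and renumbering the others in order affects neither the test nor the equilibria in question. So let $\mathcal W=[M]$. The equilibria with this working set are exactly the Nash states with this working set. By Lemmas~\ref{lem:compare} and~\ref{lem:exists}, there is one if and only if $w^*=M$, that is, if and only if $\mathcal W$ is admissible.

If two of them, $\bm x$ and $\bm x'$, have common payoffs $b\le b'$, then $x_i\ge x_i'$ for all $i$. Both vectors sum to one, so they are equal.
\end{proof}

\subsection{Asymptotic Stability of the Equilibria}
Let $\bm x^*$ denote the unique equilibrium with working set $[w^*]$. We can now prove the main theorem.

\begin{theorem}[{Theorem 4 of \cite{ni}}]\label{thm:main}
No equilibrium other than $\bm x^*$ is asymptotically stable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:compare}, an equilibrium $\bm x\ne\bm x^*$ is not a Nash state. So $u_i(x_i)>\bar u(\bm x)$ for some $i$, and $x_i=0$ because $\bm x$ is an equilibrium. By continuity, $u_i(y_i)>\bar u(\bm y)$ for all $\bm y$ in some neighborhood $U$ of $\bm x$. Along a solution $\bm y(t)$ that remains in $U$, the share $y_i(t)$ is nondecreasing by \eqref{eq:ode}. Hence, no solution with $y_i(0)>0$ can both remain in $U$ and converge to $\bm x$. Such solutions start arbitrarily close to $\bm x$.
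\end{proof}

This completes the proof of the main result of~\cite{ni}. Ties among the $\alpha_i$, equality in the test and negative equilibrium payoffs have needed no separate treatment.

Theorem~\ref{thm:main} does not say that $\bm x^*$ is stable, and in~\cite{ni} this is checked only numerically. For completeness, we prove it with the classical Lyapunov function of Hofbauer, Schuster and Sigmund~\cite{hss79,hsbook}. Nothing above depends on this proposition.

\begin{proposition}\label{prop:converse}
The equilibrium $\bm x^*$ is asymptotically stable. Every solution in $\mathcal X$ with $x_i(0)>0$ for all $i\le w^*$ converges to it.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:compare} and~\ref{lem:exists}, $\bm x^*$ is a Nash state. Let $b$ be its top payoff, and put $P(\bm x)=\prod_{i\le w^*}(x_i/x_i^*)^{x_i^*}$. The weighted AM--GM inequality gives $P(\bm x)\le\sum_{i\le w^*}x_i\le1$, and $P(\bm x)=1$ exactly when $\bm x=\bm x^*$. Along the stated solutions we have $P>0$ and, since $\sum_i(x_i^*-x_i)=0$,
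\begin{equation}\label{eq:lyap}
\frac{d}{dt}\ln P=\sum_{i=1}^M(x_i^*-x_i)\big(u_i(x_i)-b\big).
\end{equation}
If $x_i<x_i^*$, then $u_i(x_i)>u_i(x_i^*)=b$. If $x_i>x_i^*$, then $u_i(x_i)<u_i(x_i^*)\le b$. So the right-hand side of \eqref{eq:lyap} is a continuous function on $\mathcal X$ that is positive except at $\bm x^*$.

By compactness, any neighborhood of $\bm x^*$ contains $V=\{P>\theta\}$ for some $\theta\in(0,1)$. By \eqref{eq:lyap}, $V$ is a forward-invariant neighborhood of $\bm x^*$. On the compact set $\mathcal X\setminus V$, the right-hand side of \eqref{eq:lyap} has a positive lower bound. Since $\ln P\le0$, each of the stated solutions must enter $V$. This proves both stability and convergence.
\end{proof}

\begin{remark}
The intermediate result \cite[Theorem~3]{ni} rules out asymptotic stability whenever a non-working blockchain $k$ has $a_k\ge\bar u(\bm x)$. The proof of Theorem~\ref{thm:main} confirms this for strict inequality, but it fails for equality. Take $M=2$, $\tau=\alpha_2=1$ and $\alpha_1=2(1+h(1))$. Then $u_1(1)=a_2=1$, so $w^*=1$, $\bm x^*=[1,0]^\top$ and $a_2=\bar u(\bm x^*)$. Yet $\bm x^*$ is asymptotically stable by Proposition~\ref{prop:converse}. The statement of the main theorem is unaffected.
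\end{remark}

\section{Performance Evaluation}
The numerical example of~\cite{ni} can be settled by hand. It has $\tau=0.01$, $h(s)=\ln(1+s)$ and
\[
(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=\kappa\,(0.7,\,0.5,\,0.3,\,0.1).
\]
For every $\kappa>0$, we have $u_1(1)<0.7\kappa<10\kappa=a_4$. Since $h\ge0$, \eqref{eq:K} gives $K_{j4}\le\tau(\alpha_j/\alpha_4-1)$, and so
\[
K_{14}+K_{24}+K_{34}\le0.06+0.04+0.02<1.
\]
Hence $w^*=4$ at every price level $\kappa>0$. The equilibrium at which all four blockchains work is the only asymptotically stable one, and it attracts every state with four positive shares.

\section{Conclusion}
In this paper, we have reproved the existence criterion and the equilibrium selection theorem for the blockchain game of~\cite{ni}. An asymptotically stable state must be a Nash state, and at a Nash state a termwise comparison with the actual shares decides the threshold test. Applied to a subset of the blockchains, the same comparison decides whether that subset is the working set of an equilibrium.

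\end{document}
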